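# Cross-Layer Rate Control for Proportional Fairness in Random Access Networks at the Optimal Worst-Case Convergence Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study end-to-end proportionally fair rate control in a multi-hop slotted Aloha network with fixed routes. Wang and Kar gave distributed algorithms that converge to the global optimum of this problem, with no bound on their speed. We give a synchronous distributed algorithm, using exact real arithmetic, that holds a feasible allocation after every round. After $T$ rounds its utility gap per unit of session weight is $O(\Delta h/T^2)$, where $\Delta$ is the largest node degree and $h$ the largest hop count. The constant is absolute, and no step size tuning or non-degeneracy assumption is needed. We also prove that no distributed algorithm has a worst-case gap of smaller order than $1/T^2$, even with unit weights, $\Delta=4$ and $h=2$. For fixed $\Delta\ge4$ and $h\ge2$, the communication time needed for accuracy $\varepsilon$ is therefore $\Theta(\varepsilon^{-1/2})$ in the worst case over networks of all sizes.

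**Keywords:** proportional fairness, slotted Aloha, accelerated methods, distributed lower bounds

## 1. INTRODUCTION

Proportional fairness [2] asks for session rates that maximize a sum of logarithms. In a random access network, the link capacities are themselves decision variables. A node that attempts more often gains capacity at the expense of nearby receivers, and a multi-hop session benefits only if all its links can carry the extra traffic. Attempt probabilities and session rates must therefore be chosen together.

Wang and Kar [1] showed that this can be done in a distributed way. Their main theorem states that a dual-based algorithm converges to the global optimum if its step size is small enough. The admissible step size is not specified, each link layer update waits for a transport layer problem to be solved, and the proof outline assumes non-degenerate capacity constraints. The theorem does not say how long convergence takes, or whether this time grows with the network.

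This paper determines the best worst-case rate for networks with bounded degree and hop count.

Our first result is an accelerated dual-based algorithm in which both layers update once per synchronous round. For any topology, fixed routes and positive session weights, it reaches a feasible allocation with gap at most $\varepsilon$ per unit weight in
$$\left\lceil 49\sqrt{(\Delta+1)h/\varepsilon}\,\right\rceil$$
rounds. This bound does not depend on the number of nodes, the number of sessions, the number of sessions sharing a link, or the ratios of the weights.

Our second result is a lower bound of the same order in $\varepsilon$. It applies to every algorithm that communicates along the edges of the network, even with randomization and messages of unlimited size. The hard networks have degree at most four and routes of at most two hops, and their size grows as $\varepsilon$ decreases.

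Section 2 reviews earlier work and Section 3 states the problem. Sections 4 and 5 present the algorithm and the lower bound. Section 6 compares the algorithm with those of [1], and Section 7 concludes. The proofs are in the appendix.

## 2. RELATED WORK

For single-hop flows, Kar *et al.* [3] showed that the proportionally fair attempt probabilities have a closed form that uses only local information. Gupta and Stolyar [4] studied the weighted form of this rule, which we use as our link layer update. Mohsenian-Rad *et al.* [5] gave asynchronous algorithms for utilities of link rates.

For end-to-end sessions, Lee *et al.* [6] extended the convergence result of [1] to a wider class of concave utilities. Liu *et al.* [7] used queue lengths as weights in the closed-form rule; driving that rule by hop-level multipliers is an idea from this line of work. Khodaian and Khalaj [8] proposed a diagonal Newton-like update for a delay-constrained version. They describe it as superlinear and evaluate it numerically, but give no worst-case bound. General parallel methods, such as that of Yu and Neely [9], have $O(1/T)$ error on convex programs with Lipschitz constraints, and their iterates are only approximately feasible. We know of no earlier $O(1/T^2)$ utility guarantee independent of network size for the problem of [1], and of no earlier lower bound. Unlike [6], we treat only logarithmic utilities.

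When capacities are fixed, accelerated methods were given by Beck *et al.* [10] and Criado *et al.* [11]. They use the linearity of the capacity constraints, which random access lacks.

The dual function of our problem is smooth relative to the entropy. This property gives a rate $O(1/T)$, as in the work of Birnbaum *et al.* [12] and Bauschke *et al.* [13]. Aguirre and Ostrovskii [14] show that it does not by itself permit acceleration. Our result is consistent with theirs, because our bound grows with the hop count, which is the dimension of each session's simplex.

We combine several known tools. The inner iteration is Nesterov's accelerated method [15] in the form analyzed by Tseng [16]. That a logarithmic barrier controls the ratios between optimal and current coordinates is familiar from interior point theory [17]. Allen-Zhu *et al.* [18] run an accelerated method on a sequence of rescaled boxes for matrix scaling. Our lower bound is an indistinguishability argument, as are those of Kuhn *et al.* [19] for linear programs. The parts specific to this paper are the regularizer (8), the recursion of Lemma 4, and the networks of Section 5.

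## 3. FORMULATION

### 3.1 System Model

We use the model of [1], with session weights added. The network is a finite undirected graph whose edges join the nodes that hear each other. Node $j$ has neighbor set $K_j$, and $\Delta=\max_j|K_j|$.

Each session $s\in S$ is backlogged. It has a weight $w_s>0$ and a fixed loop-free route $L(s)$ of at most $h$ directed links. Let $L$ be the union of the routes, $S(l)$ the set of sessions using link $l$, and $W=\sum_s w_s$. In [1] all weights equal one.

### 3.2 Link Rate Expressions

In each slot, link $l$ is attempted with probability $p_l$. Let $P_v$ be the sum of $p_l$ over the links leaving node $v$. A node is a *transmitter* if some link of $L$ leaves it.

For $l=(i,j)$, let $J_l$ be the set of transmitters in $(K_j\cup\{j\})\setminus\{i\}$. An attempt on $l$ succeeds exactly when all nodes of $J_l$ are silent, so the capacity of $l$ is
$$c_l(\mathbf p)=p_l\prod_{v\in J_l}(1-P_v). \tag{1}$$

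### 3.3 Problem Statement

The rate control problem is
$$
\begin{array}{lll}
\mathbf P:&\max& U(\mathbf y)=\sum_s w_s\log y_s\\
&\text{s.t.}&\sum_{s\in S(l)}y_s\le c_l(\mathbf p)\quad\text{for all } l\in L,\\
&&P_v\le 1\ \text{ for all } v,\qquad \mathbf p\ge0,\quad \mathbf y\ge0 .
\end{array}\tag{2}
$$
Logarithms are natural. The feasible set is compact and contains points with $\mathbf y>0$, so the optimum $U^*$ is finite and attained. If $U^*-U(\mathbf y)\le\varepsilon W$, the weighted geometric mean of the rates is at least $e^{-\varepsilon}$ times its optimal value.

Our bounds are stated in terms of
$$\Omega=\sum_{s}w_s\sum_{l\in L(s)}\bigl(1+|J_l|\bigr),\qquad\text{which satisfies}\quad W\le\Omega\le(\Delta+1)hW. \tag{3}$$

## 4. ACCELERATED DUAL-BASED ALGORITHM

### 4.1 Solution Approach

A *hop* is a pair $e=(s,l)$ with $l\in L(s)$. Let $H(s)$ be the set of hops of session $s$. For $e=(s,l)$ put
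$$w_e=w_s,\qquad J_e=J_l,\qquad d_e=1+|J_e|,\qquad \omega_e=d_ew_e .$$
Then $\Omega=\sum_e\omega_e$.

We give each hop its own attempt probability $q_e\ge0$ and set $p_l=\sum_{s\in S(l)}q_{(s,l)}$. Call $\mathbf q$ *admissible* if the resulting $P_v$ are at most one. The rate of hop $e$ is
$$r_e(\mathbf q)=q_e\prod_{v\in J_e}(1-P_v).$$

Each session divides its weight among its hops in the form of prices. The set of such divisions is
$$\mathcal B=\Bigl\{\mathbf b\ge0:\ \sum_{e\in H(s)}b_e=w_s\ \text{ for all }s\Bigr\}.$$

For any vector $\mathbf b>0$ and any transmitter $v$, let $M_v(\mathbf b)$ be the total price of the hops that leave $v$ or have $v\in J_e$. Define
$$q_e(\mathbf b)=\frac{b_e}{M_v(\mathbf b)}\quad\text{for } e \text{ leaving } v,\qquad g_e(\mathbf b)=\log r_e(\mathbf q(\mathbf b)). \tag{4}$$
The vector $\mathbf q(\mathbf b)$ is admissible. Each $g_e(\mathbf b)$ is finite, because $v\in J_e$ implies $1-P_v\ge b_e/M_v(\mathbf b)>0$. The dual function is
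$$F(\mathbf b)=\langle \mathbf g(\mathbf b),\mathbf b\rangle. \tag{5}$$

The algorithm minimizes $F$ over $\mathcal B$ in stages of preset length. A *round* is one evaluation of (4) followed by one price update. Stage $k$ produces prices $\mathbf x^{(k)}>0$ in $\mathcal B$, attempt probabilities $\mathbf q^{(k)}$, and logarithmic hop rates $\boldsymbol\gamma^{(k)}$.

**Stage 0** takes one round. With $\mathbf w=(w_e)$, set $\mathbf q^{(0)}=\mathbf q(\mathbf w)$, $\boldsymbol\gamma^{(0)}=\mathbf g(\mathbf w)$, and
$$\mathbf x^{(0)}=\arg\min_{\mathbf b\in\mathcal B}\Bigl\{\langle\boldsymbol\gamma^{(0)},\mathbf b\rangle-\sum_e\omega_e\log b_e\Bigr\}. \tag{6}$$

**Stage $k\ge1$** takes $n=\lceil 4\cdot2^{k/2}\rceil$ rounds. Write $\mu=2^{-k}$ and $\mathbf x=\mathbf x^{(k-1)}$, and define
$$\mathcal B_{\mathbf x}=\{\mathbf b\in\mathcal B:\mathbf b\ge\mathbf x/4\},\qquad \|\mathbf b\|_{\mathbf x}^2=\sum_e \frac{d_eb_e^2}{x_e}, \tag{7}$$
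$$\psi(\mathbf b)=-\mu\sum_e\omega_e\Bigl(\log b_e+\frac{b_e}{2x_e}\Bigr). \tag{8}$$
Start from $\mathbf a^0=\mathbf z^0=\mathbf x$. For $t=1,\dots,n$, with $\theta_t=2/(t+1)$, compute
$$\mathbf u^t=(1-\theta_t)\mathbf a^{t-1}+\theta_t\mathbf z^{t-1}, \tag{9}$$
$$\mathbf z^t=\arg\min_{\mathbf b\in\mathcal B_{\mathbf x}}\Bigl\{t\langle\mathbf g(\mathbf u^t),\mathbf b\rangle+t\,\psi(\mathbf b)+4\|\mathbf b-\mathbf z^{t-1}\|_{\mathbf x}^2\Bigr\}, \tag{10}$$
$$\mathbf a^t=(1-\theta_t)\mathbf a^{t-1}+\theta_t\mathbf z^{t}. \tag{11}$$
With $A_t=t(t+1)/2$, the stage ends by setting
$$\mathbf x^{(k)}=\mathbf a^n,\qquad \mathbf q^{(k)}=\frac1{A_n}\sum_{t=1}^n t\,\mathbf q(\mathbf u^t),\qquad \boldsymbol\gamma^{(k)}=\frac1{A_n}\sum_{t=1}^n t\,\mathbf g(\mathbf u^t). \tag{12}$$

From the end of stage $k\ge0$ until the end of the next stage, the network operates at
$$p_l^{(k)}=\sum_{s\in S(l)}q^{(k)}_{(s,l)},\qquad y_s^{(k)}=\exp\Bigl(\min_{e\in H(s)}\gamma_e^{(k)}\Bigr). \tag{13}$$

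### 4.2 Convergence Analysis

Let $(\mathbf p(T),\mathbf y(T))$ be the operating point after $T$ rounds, and let $D=\max_e d_e$.

**THEOREM 1.** *For every network of Section 3 and every $T\ge1$, the point $(\mathbf p(T),\mathbf y(T))$ is feasible for $\mathbf P$, and*
$$U^*-U(\mathbf y(T))\le\frac{2352\,\Omega}{T^2}\le\frac{2352\,(\Delta+1)h\,W}{T^2}. \tag{14}$$
*The optimal rate vector $\mathbf y^*$ is unique, and*
$$2D\sum_s w_s\log\cosh\Bigl(\frac1{2D}\log\frac{y_s(T)}{y_s^*}\Bigr)\le\frac{2352\,\Omega}{T^2}. \tag{15}$$
*In particular, $\mathbf y(T)\to\mathbf y^*$, and every limit point of $(\mathbf p(T),\mathbf y(T))$ is globally optimal.*

The idea of the proof is as follows. The curvature of $F$ in coordinate $e$ can be of order $1/b_e$, and the prices of hops with spare capacity tend to zero. Keeping all prices above a common level $\varepsilon w_e$ would bound the curvature, but acceleration would then give only $O(1/\varepsilon)$ rounds.

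In the norm (7), the curvature is bounded by an absolute constant on $\mathcal B_{\mathbf x}$. The danger is that the optimum may be far away in this norm. The logarithmic term of (8) prevents this: it keeps $\sum_e\omega_eb_e/x_e$ of order $\Omega$ for all nearly optimal $\mathbf b$. To certify feasible rates we must also compare with vectors $\mathbf b$ that are far from optimal. The linear term of (8) cancels the cost of those comparisons.

### 4.3 Distributed Algorithm

#### 4.3.1 Price Update at the Transport Layer

Problems (6) and (10) separate over sessions. Each source stores only the coordinates of its own hops.

To solve (10), the source introduces a multiplier $\nu$ for the constraint $\sum_{e\in H(s)}b_e=w_s$. Then $b_e(\nu)$ is the larger of $x_e/4$ and the unique positive root $b$ of
$$t\Bigl(g_e(\mathbf u^t)-\frac{\mu\omega_e}{b}-\frac{\mu\omega_e}{2x_e}\Bigr)+\frac{8d_e(b-z_e^{t-1})}{x_e}+\nu=0 .$$
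After multiplication by $b$, this is a quadratic equation. The sum of the $b_e(\nu)$ is continuous and nonincreasing in $\nu$, going from $\infty$ down to $w_s/4$. One monotone scalar equation therefore determines the update. Problem (6) is solved in the same way. We assume that these local computations are exact.

#### 4.3.2 Attempt Probability Update at the Link Layer

Let $\Lambda_j$ be the total price of the hops entering node $j$. A hop enters a node of $K_v\cup\{v\}$ exactly when it leaves the transmitter $v$ or has $v\in J_e$. Hence
$$M_v=\sum_{j\in K_v\cup\{v\}}\Lambda_j,$$
and $v$ can compute its attempt probabilities from one number per neighbor.

#### 4.3.3 Implementation of a Round

1. Each source sends the prices $u_e^t$ along its route. In stage 0 it sends $w_e$.
2. Each node $j$ broadcasts $\Lambda_j$ to its neighbors.
3. Each transmitter $v$ computes $q_e(\mathbf u^t)$ for its hops, updates the averages (12), and broadcasts $M_v$ and $P_v$.
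4. The receiver of each hop computes $g_e(\mathbf u^t)$ and returns it to the source. In stage 0 it also returns $d_e$.
5. Each source updates its prices and its averages.

A round takes at most $2h+2$ neighbor-to-neighbor communication steps. Apart from the round counter, the updates use no global information.

## 5. A MATCHING LOWER BOUND

### 5.1 Communication Model

A *$\tau$-step algorithm* works as follows. Initially each node knows the whole graph, together with the routes and weights of the sessions that visit it. In each of $\tau$ steps, every node sends arbitrary messages to its neighbors. Each node then outputs the attempt probabilities of its outgoing links.

Local computation is unrestricted, and random bits may be shared. The session rates may be any rates that are feasible for the chosen probabilities, even the best ones.

### 5.2 The Hard Networks

Let $m\ge6$ be even, with indices taken modulo $m$. For each $i$ there are five nodes $\mathsf A_i,\mathsf B_i,\mathsf C_i,\mathsf D_i,\mathsf E_i$ and two sessions:

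- a *long* session $\mathsf A_i\to\mathsf B_i\to\mathsf C_i$ of weight $w_i$;
- a *short* session $\mathsf D_i\to\mathsf E_i$ of weight $w_i'$.

The edges are those of the routes, together with $\mathsf B_i\mathsf B_{i+1}$, $\mathsf D_i\mathsf C_i$ and $\mathsf D_i\mathsf C_{i+1}$. The largest degree is four.

There are two instances, indexed by $\sigma=\pm1$:
$$w_i=4+\sigma\,\mathbf 1[i\in\{0,1\}],\qquad w_i'=6+\sigma\,\mathbf 1[i\in\{-1,0,1\}]. \tag{16}$$
To obtain unit weights, replace each session of weight $w$ by $w$ sessions on the same route.

### 5.3 Convergence Analysis

**THEOREM 2.** *For every $\tau\ge0$ and every $\tau$-step algorithm, there is a network with $10\tau+30$ nodes, unit weights, $\Delta=4$, $h=2$, and at most seven sessions per link, on which*
$$\mathbb E\bigl[U^*-U(\mathbf y)\bigr]\ge\frac{\Omega}{5000\,(\tau+3)^2}.$$

In these networks, utility can be gained by raising and lowering the attempt probabilities of the nodes $\mathsf D_i$ alternately around the whole ring. The profitable direction depends on $\sigma$, which the far side of the ring cannot learn in time.

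Theorems 1 and 2 match. Fix $\Delta\ge4$ and $h\ge2$, and consider all networks within these limits. A gap of $\varepsilon W$ is reached in $(2h+2)\lceil49\sqrt{(\Delta+1)h/\varepsilon}\,\rceil$ steps, and cannot be guaranteed in fewer than $(5000\,\varepsilon)^{-1/2}-3$ steps. The condition $h\ge2$ is necessary, since for $h=1$ the rule of [3, 4] is optimal at once.

## 6. COMPARISON OF THE ALGORITHMS

| | Dual-based [1] | Primal-based [1] | Section 4 |
|---|---|---|---|
| Parameters to choose | step size below an unspecified threshold | step sizes, and a penalty above an unspecified threshold | none |
| Transport layer rounds per link layer update | until convergence | one | one |
| Capacity constraints | met when the inner loop has converged | met in the limit, with diminishing steps | met by every operating point |
| Guarantee | convergence | convergence, with diminishing steps | gap at most $2352\,\Omega/T^2$ |

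The new algorithm has costs of its own. It keeps a price for each hop, where the dual-based algorithm of [1] keeps one for each link, and it needs a common round counter. The constant in (14) has not been optimized, and we make no claim about simulated performance on small networks.

Theorem 2 is a worst-case statement in which the network depends on $\tau$. It does not exclude faster asymptotic convergence on a fixed network.

## 7. CONCLUSIONS

In slotted Aloha networks with fixed routes, bounded degree and bounded hop count, end-to-end proportional fairness can be reached to accuracy $\varepsilon$ in $O(\varepsilon^{-1/2})$ synchronous rounds, whatever the size of the network. This order is optimal in the worst case once degree four and two-hop routes are allowed. The best dependence on $\Delta$ and $h$, the effect of asynchronous updates, and the extension to other utilities are not settled here.

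## APPENDIX

## A. PROOF OF THEOREM 1

We first relate hop rates to the problem $\mathbf P$.

**LEMMA 1.** *Let $\mathbf y>0$. If $\mathbf q$ is admissible and $y_s\le r_e(\mathbf q)$ for all $s$ and $e\in H(s)$, then $\mathbf y$ is feasible with the link probabilities induced by $\mathbf q$. Conversely, every feasible $(\mathbf p,\mathbf y)$ with $\mathbf y>0$ arises in this way.*

*Proof.* The first claim follows from $\sum_{s\in S(l)}r_{(s,l)}(\mathbf q)=c_l(\mathbf p)$. For the converse, put $Y_l=\sum_{s\in S(l)}y_s$ and $q_{(s,l)}=p_ly_s/Y_l$. This vector induces $\mathbf p$, and $r_{(s,l)}(\mathbf q)=c_l(\mathbf p)y_s/Y_l\ge y_s$. □

For $b,u>0$, let $\mathrm{kl}(b,u)=b\log(b/u)-b+u\ge0$. We use two bounds:
$$\mathrm{kl}(b,u)\le\frac{(b-u)^2}{2\min\{b,u\}},\qquad\text{and}\qquad \mathrm{kl}(b,u)\le u\ \text{ if } b\le u. \tag{17}$$
The first is Taylor's theorem in $b$, since the second derivative is $1/b$. The second is immediate from the definition.

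**LEMMA 2.** *Let $\mathbf b,\mathbf u>0$.*

*(a) $\langle\mathbf g(\mathbf u),\mathbf b\rangle\le F(\mathbf b)$.*

*(b) If $\mathbf b\in\mathcal B$, then $U^*\le F(\mathbf b)$.*

*(c) $F(\mathbf b)\le\langle\mathbf g(\mathbf u),\mathbf b\rangle+\sum_ed_e\,\mathrm{kl}(b_e,u_e)$.*

*Proof.* The *actions* of a transmitter $v$ are its outgoing hops, together with "silence" if $v$ belongs to some $J_e$. To each action $o$ we attach a mass $m_o$ and a probability $\pi_o$:

- for a hop $e$, let $m_o(\mathbf b)=b_e$ and $\pi_o(\mathbf q)=q_e$;
- for silence, let $m_o(\mathbf b)=\sum_{e:\,v\in J_e}b_e$ and $\pi_o(\mathbf q)=1-P_v$.

Over the actions of $v$, the masses sum to $M_v(\mathbf b)$ and the probabilities sum to at most one. Also $\pi_o(\mathbf q(\mathbf b))=m_o(\mathbf b)/M_v(\mathbf b)$. For admissible $\mathbf q$, collecting terms by node and applying Gibbs' inequality at each node gives
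$$\sum_eb_e\log r_e(\mathbf q)=\sum_v\sum_{o}m_o(\mathbf b)\log\pi_o(\mathbf q)\le\sum_v\sum_o m_o(\mathbf b)\log\frac{m_o(\mathbf b)}{M_v(\mathbf b)}=F(\mathbf b).$$

Taking $\mathbf q=\mathbf q(\mathbf u)$ proves (a).

For (b), take an optimal $\mathbf y^*$ and the vector $\mathbf q^*$ supplied by Lemma 1. Then
$$U^*=\sum_s\sum_{e\in H(s)}b_e\log y_s^*\le\sum_eb_e\log r_e(\mathbf q^*)\le F(\mathbf b).$$

For (c), the same collection of terms gives
$$F(\mathbf b)-\langle\mathbf g(\mathbf u),\mathbf b\rangle=\sum_v\Bigl[\sum_o\mathrm{kl}\bigl(m_o(\mathbf b),m_o(\mathbf u)\bigr)-\mathrm{kl}\bigl(M_v(\mathbf b),M_v(\mathbf u)\bigr)\Bigr].$$
Drop the subtracted terms, which are nonnegative. By the log-sum inequality, the silence term of $v$ is at most $\sum_{e:\,v\in J_e}\mathrm{kl}(b_e,u_e)$. Each hop $e$ then appears once at its own transmitter and once at each node of $J_e$, so $d_e$ times in all. □

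For $\mathbf x>0$, put
$$R(\mathbf b,\mathbf x)=\sum_e\omega_e\,\frac{b_e}{x_e}.$$
We measure the quality of stage $k$ by
$$\Gamma_k=\max_{\mathbf b\in\mathcal B}\Bigl\{F(\mathbf x^{(k)})-\langle\boldsymbol\gamma^{(k)},\mathbf b\rangle+2^{-k}R(\mathbf b,\mathbf x^{(k)})\Bigr\}. \tag{18}$$
Each $\boldsymbol\gamma^{(k)}$ is a convex combination of values of $\mathbf g$. Lemma 2(a) therefore gives
$$\langle\boldsymbol\gamma^{(k)},\mathbf b\rangle\le F(\mathbf b)\qquad\text{for all }\mathbf b>0\text{ and }k\ge0. \tag{19}$$

The next lemma describes one stage.

**LEMMA 3.** *Let $k\ge1$, $\mu=2^{-k}$, $\mathbf x=\mathbf x^{(k-1)}$ and $\mathbf a=\mathbf x^{(k)}$. For every $\mathbf c\in\mathcal B_{\mathbf x}$,*
$$F(\mathbf a)-\langle\boldsymbol\gamma^{(k)},\mathbf c\rangle+\mu R(\mathbf c,\mathbf a)\le\tfrac32\mu\Omega+\tfrac12\mu R(\mathbf a,\mathbf x). \tag{20}$$

*Proof.* Write $\mathbf g^t=\mathbf g(\mathbf u^t)$ and $\|\cdot\|=\|\cdot\|_{\mathbf x}$. All of $\mathbf a^t,\mathbf u^t,\mathbf z^t$ lie in the convex set $\mathcal B_{\mathbf x}$, so their coordinates are at least $x_e/4$. Lemma 2(c) and (17) give
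$$F(\mathbf a^t)\le\langle\mathbf g^t,\mathbf a^t\rangle+2\|\mathbf a^t-\mathbf u^t\|^2 .$$
By (9) and (11),
$$A_t\mathbf a^t=A_{t-1}\mathbf a^{t-1}+t\,\mathbf z^t,\qquad \mathbf a^t-\mathbf u^t=\theta_t(\mathbf z^t-\mathbf z^{t-1}).$$
Also $2A_t\theta_t^2=4t/(t+1)\le4$, and $\langle\mathbf g^t,\mathbf a^{t-1}\rangle\le F(\mathbf a^{t-1})$ by Lemma 2(a). Hence
$$A_tF(\mathbf a^t)\le A_{t-1}F(\mathbf a^{t-1})+t\langle\mathbf g^t,\mathbf z^t\rangle+4\|\mathbf z^t-\mathbf z^{t-1}\|^2. \tag{21}$$

The first-order optimality condition of (10), tested at $\mathbf c$, is
$$
\begin{aligned}
t\langle\mathbf g^t+\nabla\psi(\mathbf z^t),\mathbf z^t-\mathbf c\rangle
&\le 8\sum_e\frac{d_e(z^t_e-z^{t-1}_e)(c_e-z^t_e)}{x_e}\\
&=4\bigl(\|\mathbf c-\mathbf z^{t-1}\|^2-\|\mathbf c-\mathbf z^t\|^2-\|\mathbf z^t-\mathbf z^{t-1}\|^2\bigr).
\end{aligned}
$$
Add this to (21), sum over $t=1,\dots,n$, and divide by $A_n$. Since $A_0=0$ and $\mathbf z^0=\mathbf x$,
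$$F(\mathbf a)-\langle\boldsymbol\gamma^{(k)},\mathbf c\rangle+\frac1{A_n}\sum_{t=1}^n t\langle\nabla\psi(\mathbf z^t),\mathbf z^t-\mathbf c\rangle\le\frac4{A_n}\|\mathbf c-\mathbf x\|^2. \tag{22}$$

We bound the sum on the left from below. By (8),
$$\langle\nabla\psi(\mathbf z),\mathbf z-\mathbf c\rangle=-\mu\Omega+\mu R(\mathbf c,\mathbf z)+\tfrac12\mu R(\mathbf c,\mathbf x)-\tfrac12\mu R(\mathbf z,\mathbf x).$$
This is a convex function of $\mathbf z>0$, and $\mathbf a=A_n^{-1}\sum_tt\,\mathbf z^t$. By Jensen's inequality, the average in (22) is at least
$$-\mu\Omega+\mu R(\mathbf c,\mathbf a)+\tfrac12\mu R(\mathbf c,\mathbf x)-\tfrac12\mu R(\mathbf a,\mathbf x). \tag{23}$$

We bound the right side of (22) from above. Since $n^2\ge16/\mu$, we have $4/A_n\le\mu/2$. Since $0\le c_e,x_e\le w_e$,
$$\|\mathbf c-\mathbf x\|^2\le\sum_ed_e\Bigl(\frac{c_e^2}{x_e}+x_e\Bigr)\le R(\mathbf c,\mathbf x)+\Omega. \tag{24}$$
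Substitute (23) and (24) into (22). The terms $\frac12\mu R(\mathbf c,\mathbf x)$ cancel, and (20) remains. □

**LEMMA 4.** *We have $\Gamma_0\le2\Omega$, and $\Gamma_k\le2\cdot2^{-k}\Omega+\Gamma_{k-1}/3$ for $k\ge1$. Consequently $\Gamma_k\le6\cdot2^{-k}\Omega$ for all $k\ge0$.*

*Proof.* The minimizer in (6) is positive. Its optimality condition gives, for all $\mathbf b\in\mathcal B$,
$$\langle\boldsymbol\gamma^{(0)},\mathbf x^{(0)}-\mathbf b\rangle+R(\mathbf b,\mathbf x^{(0)})\le\Omega .$$
Since $\mathbf x^{(0)}\le\mathbf w$, Lemma 2(c) with $\mathbf u=\mathbf w$ and the second bound of (17) give
$$F(\mathbf x^{(0)})\le\langle\boldsymbol\gamma^{(0)},\mathbf x^{(0)}\rangle+\Omega .$$
Adding these inequalities shows that $\Gamma_0\le2\Omega$.

Now let $k\ge1$, with the notation of Lemma 3. For $\mathbf b\in\mathcal B$, the vector $\mathbf c=(\mathbf x+3\mathbf b)/4$ lies in $\mathcal B_{\mathbf x}$. We have $R(\mathbf c,\mathbf a)\ge\frac34R(\mathbf b,\mathbf a)$, and $\langle\boldsymbol\gamma^{(k)},\mathbf x\rangle\le F(\mathbf x)$ by (19). So (20) gives
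$$\tfrac34\Bigl[F(\mathbf a)-\langle\boldsymbol\gamma^{(k)},\mathbf b\rangle+\mu R(\mathbf b,\mathbf a)\Bigr]\le\tfrac32\mu\Omega+\tfrac14\Bigl[F(\mathbf x)-F(\mathbf a)+2\mu R(\mathbf a,\mathbf x)\Bigr].$$
By (19), $F(\mathbf a)\ge\langle\boldsymbol\gamma^{(k-1)},\mathbf a\rangle$. Since $\mathbf a\in\mathcal B$ and $2\mu=2^{-(k-1)}$, the last bracket is at most $\Gamma_{k-1}$. Maximizing over $\mathbf b$ proves the recursion.

The final bound follows by induction, because $2\mu\Omega+\frac13\cdot12\mu\Omega=6\mu\Omega$. □

We now prove the theorem.

*Feasibility.* The vector $\mathbf q^{(k)}$ is an average of admissible vectors, so it is admissible. Each $\log r_e$ is concave, being a sum of logarithms of affine functions. Hence, for $e\in H(s)$,
$$\log r_e(\mathbf q^{(k)})\ge\gamma_e^{(k)}\ge\log y_s^{(k)} .$$
By Lemma 1, the point (13) is feasible.

*Utility gap.* By (13), $U(\mathbf y^{(k)})=\min_{\mathbf b\in\mathcal B}\langle\boldsymbol\gamma^{(k)},\mathbf b\rangle$. Lemma 2(b), the inequality $R\ge0$, and Lemma 4 give
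$$U^*-U(\mathbf y^{(k)})\le F(\mathbf x^{(k)})-\min_{\mathbf b\in\mathcal B}\langle\boldsymbol\gamma^{(k)},\mathbf b\rangle\le\Gamma_k\le6\cdot2^{-k}\Omega .$$

*Number of rounds.* Stage $k$ ends after $T_k$ rounds, where
$$T_k\le1+k+4(2+\sqrt2)(2^{k/2}-1)\le13.7\cdot2^{k/2}+k-12.7\le14\cdot2^{k/2}.$$
Let $k$ be the last stage completed within $T$ rounds. Then $T<T_{k+1}\le14\cdot2^{(k+1)/2}$, so $2^{-k}<392/T^2$. This proves (14).

*Convergence of the rates.* Let $\mathbf y>0$ be feasible and $\mathbf y^*$ optimal, with vectors $\mathbf q$ and $\mathbf q^*$ from Lemma 1. The function $r_e^{1/D}$ is the geometric mean of $D$ nonnegative affine functions, of which $D-d_e$ equal one. It is therefore concave. By Lemma 1, the vector $(\mathbf q+\mathbf q^*)/2$ supports the rates
$$\hat y_s=\Bigl(\frac{y_s^{1/D}+(y_s^*)^{1/D}}2\Bigr)^D .$$
These satisfy
$$\log\hat y_s=\frac{\log y_s+\log y_s^*}2+D\log\cosh\Bigl(\frac1{2D}\log\frac{y_s}{y_s^*}\Bigr).$$
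The inequality $U(\hat{\mathbf y})\le U^*$ now reads
$$2D\sum_sw_s\log\cosh\Bigl(\frac1{2D}\log\frac{y_s}{y_s^*}\Bigr)\le U^*-U(\mathbf y).$$
This proves the uniqueness of $\mathbf y^*$, the bound (15), and $\mathbf y(T)\to\mathbf y^*$. The feasible set is closed, so every limit point of $(\mathbf p(T),\mathbf y(T))$ is feasible with rates $\mathbf y^*$, and hence optimal. □

## B. PROOF OF THEOREM 2

Take the two instances of Section 5.2 with $\ell=\tau+3$ and $m=2\ell$. Let $\alpha_i,\beta_i,\delta_i$ be the attempt probabilities of $\mathsf A_i,\mathsf B_i,\mathsf D_i$. The nodes $\mathsf C_i$ and $\mathsf E_i$ never transmit. By (1), the short session $i$ has capacity $\delta_i$, and the two links of the long session $i$ have capacities
$$c_i=\alpha_i(1-\beta_{i-1})(1-\beta_i)(1-\beta_{i+1}),\qquad c_i'=\beta_i(1-\delta_{i-1})(1-\delta_i).$$
Given $\mathbf p$, the best utility in instance $\sigma$ is
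$$V_\sigma(\mathbf p)=\sum_iw_i\log\min\{c_i,c_i'\}+\sum_iw_i'\log\delta_i .$$

Replacing a session of weight $w$ by $w$ unit sessions subtracts the constant $w\log w$ from $V_\sigma$, since an equal split is best. It changes neither the optimality gap of $\mathbf p$ nor $\Omega$. We may therefore work with the weighted instances, whose optima we denote by $U_\sigma^*$.

Let $\mathbf p^\circ$ be the point with $\alpha_i=1$ and $\beta_i=\delta_i=\frac12$ for all $i$. At this point $c_i=c_i'=\frac18$.

**LEMMA 5.** *For each $\sigma$, $U_\sigma^*\ge V_\sigma(\mathbf p^\circ)+1/(32m)$.*

*Proof.* Modify $\mathbf p^\circ$ by setting $\delta_i=\frac12\bigl(1+(-1)^{i+1}\rho\bigr)$, where $|\rho|<1$. This is well defined because $m$ is even. Then $c_i=\frac18$ and $c_i'=\frac18(1-\rho^2)$.

The utility of the long sessions changes by $(4m+2\sigma)\log(1-\rho^2)$. That of the short sessions changes by
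$$3m\log(1-\rho^2)+\sigma\bigl[2\log(1+\rho)+\log(1-\rho)\bigr].$$
The total change is
$$(7m+3\sigma)\log(1-\rho^2)+\sigma\log(1+\rho).$$

Take $\rho=\sigma\lambda$ with $\lambda=1/(16m)$. Then $\sigma\log(1+\sigma\lambda)\ge\lambda-\lambda^2/2$ and $\log(1-\lambda^2)\ge-1.01\lambda^2$. For $m\ge6$ we have $1.01(7m+3)+\frac12\le8m$. The change is therefore at least $\lambda-8m\lambda^2=1/(32m)$. □

**LEMMA 6.** *If $\mathbf p^+$ and $\mathbf p^-$ agree at the three nodes $\mathsf B_\ell,\mathsf B_{\ell+1},\mathsf D_\ell$, then*
$$V_+(\mathbf p^+)+V_-(\mathbf p^-)\le V_+(\mathbf p^\circ)+V_-(\mathbf p^\circ).$$

*Proof.* We may assume that all capacities are positive, since otherwise the left side is $-\infty$. Define
$$\xi_i=\begin{cases}(-1)^{i+1}&1\le i\le\ell,\\0&\text{for the other residues mod } m,\end{cases}\qquad \eta_i=\mathbf 1[i\in\{0,1\}]-\xi_i .$$
Split each long weight as $w_i=(1+\sigma\xi_i)+(3+\sigma\eta_i)$. Both parts are nonnegative, so
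$$w_i\log\min\{c_i,c_i'\}\le(1+\sigma\xi_i)\log c_i+(3+\sigma\eta_i)\log c_i' .$$
Using $\alpha_i\le1$ and collecting terms by node, we obtain
$$
\begin{aligned}
V_\sigma(\mathbf p)\le{}&\sum_i\Bigl[(3+\sigma\eta_i)\log\beta_i+\bigl(3+\sigma(\xi_{i-1}+\xi_i+\xi_{i+1})\bigr)\log(1-\beta_i)\Bigr]\\
&+\sum_i\Bigl[w_i'\log\delta_i+\bigl(6+\sigma(\eta_i+\eta_{i+1})\bigr)\log(1-\delta_i)\Bigr].
\end{aligned}\tag{25}
$$
Equality holds at $\mathbf p^\circ$, where $\alpha_i=1$ and $c_i=c_i'$.

In the bracket of $\mathsf B_i$, the two coefficients are equal when $\eta_i=\xi_{i-1}+\xi_i+\xi_{i+1}$. This holds for all $i\notin\{\ell,\ell+1\}$:

- for $i=0$, both sides equal $1$;
- for $i=1$, both sides equal $0$;
- for $2\le i\le\ell-1$, both sides equal $-\xi_i$;
- for $\ell+2\le i\le m-1$, both sides equal $0$.

In the bracket of $\mathsf D_i$, the two coefficients are equal when $\eta_i+\eta_{i+1}=\mathbf 1[i\in\{-1,0,1\}]$. This holds for all $i\ne\ell$. Indeed, $(\eta_{-1},\eta_0,\eta_1,\eta_2)=(0,1,0,1)$, the values $\eta_2,\dots,\eta_\ell$ alternate between $1$ and $-1$, and $\eta_i=0$ for $\ell+1\le i\le m-1$.

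A bracket with equal positive coefficients is maximized at probability $\frac12$. So in each instance, the bracket of every node other than $\mathsf B_\ell,\mathsf B_{\ell+1},\mathsf D_\ell$ is at most its value at $\mathbf p^\circ$.

At each of these three nodes, the probability is the same in $\mathbf p^+$ and $\mathbf p^-$. When its brackets for the two instances are added, the terms in $\sigma$ cancel. The coefficients become $(6,6)$ at a node $\mathsf B$ and $(12,12)$ at $\mathsf D_\ell$, so the sum is again maximized at $\frac12$.

Adding (25) for the two instances now proves the lemma. □

Fix a $\tau$-step algorithm and its random bits, and let $\mathbf p^\sigma$ be its output on instance $\sigma$. The output of a node depends only on the initial data within distance $\tau$ of it. The two instances give different data only to nodes with index in $\{-1,0,1\}$. An edge changes the index by at most one, so those nodes are at distance at least $\ell-2=\tau+1$ from $\mathsf B_\ell,\mathsf B_{\ell+1},\mathsf D_\ell$.

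Lemma 6 therefore applies. Together with Lemma 5, it gives
$$\sum_{\sigma=\pm1}\bigl(U_\sigma^*-V_\sigma(\mathbf p^\sigma)\bigr)\ge\frac2{32m}.$$
This holds for every value of the random bits. Hence the expected gap is at least $1/(32m)$ on one of the two instances.

Finally, the two hops of a long session have $d_e=4$ and $d_e=3$, and the hop of a short session has $d_e=1$. Thus
$$\Omega=7(4m+2\sigma)+(6m+3\sigma)=34m+17\sigma\le37m .$$
The expected gap is therefore at least
$$\frac{\Omega}{32\cdot37\,m^2}=\frac{\Omega}{4736\,(\tau+3)^2},$$
which proves the theorem. □
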